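# Coverage-Free Fast Rates under Token-Level $f$-Divergence Regularization Hold Only for Reverse KL

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline contextual bandits, an $f$-divergence penalty with strongly convex $f$ gives sample complexity $O(\epsilon^{-1})$ without any coverage condition. We ask whether this remains true when an action is a sequence of tokens and the penalty is charged at every token. For the $\chi^2$-divergence we determine the minimax rate, taken over all response lengths, up to constants depending only on the inverse temperature $\eta$. With $N$ candidate rewards and $n$ samples it is $(\log N/n)^{\kappa}$, where $\kappa=\sqrt{1-\eta^2/4}$ for $\eta\le\sqrt2$ and $\kappa=1/\eta$ for $\eta\ge\sqrt2$. The fast rate therefore fails at every temperature, and for $\eta\ge\sqrt2$ the sample complexity is $\Theta(\epsilon^{-\eta}\log N)$. We then consider all smooth $f$ with $f''>0$. A coverage-free $1/n$ rate holds uniformly in the length if and only if $f$ agrees with reverse KL on $[e^{-\eta},e^{\eta}]$, after normalization. Every other $f$ loses either a power of $n$ or a factor exponential in the length.

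## 1 Introduction

Offline policy learning often penalizes the divergence from the policy that collected the data. When an action is a response $(a_1,\dots,a_H)$, the penalty can be applied once to the whole response, or at each prefix $z_h$. The second choice is the standard one in regularized MDPs (Geist et al., 2019; Wu et al., 2019), and it gives the objective

$$
J_r(\pi)=\mathbb E_\pi\Big[r(z_H)-\eta^{-1}\sum_{h=0}^{H-1}D_f\big(\pi(\cdot|z_h)\,\|\,\pi^{\mathrm{ref}}(\cdot|z_h)\big)\Big],\qquad r\in[0,1]. \tag{1}
$$

For reverse KL the two choices coincide by the chain rule.

Zhao et al. (2026a) analyzed the first choice and separated two kinds of penalty. Under reverse KL, the sample complexity grows with a concentrability coefficient, which can be exponential in $\eta$. Under an $\alpha$-strongly convex $f$, it is $\tilde\Theta(\alpha^{-1}\eta\epsilon^{-1}\log N)$, with no such coefficient. Their bound does not involve the number of actions, so it holds for responses of every length. This raises a question about (1).

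> *Which $f$-divergences keep a coverage-free fast rate when the penalty is charged token by token?*

We show that reverse KL is the only one, and we find the exact rate for $\chi^2$. Table 1 compares the results.

**Table 1.** Sample complexity in the worst case over reference policies and lengths. In the last two rows, constants depend only on $f$ and $\eta$.

| Regularizer | Charged on | Sample complexity | Source |
|---|---|---|---|
| $\alpha$-strongly convex $f$ | response | $\tilde\Theta(\alpha^{-1}\eta\epsilon^{-1}\log N)$ | Zhao et al. (2026a) |
| Reverse KL | either | $\tilde O(e^{O(\eta)}\epsilon^{-1}\log N)$ | Zhao et al. (2025); Wu et al. (2025) |
| $\chi^2$ | token | $\Theta(\epsilon^{-1/\kappa}\log N)$ | Theorems 2.1 and 2.2 |
| Any smooth $f$ differing from KL on $[e^{-\eta},e^\eta]$ | token | $\Omega(\epsilon^{-1-c}\log N)$, $c>0$ | Theorem 3.2 |

### 1.1 Contributions

- For $\chi^2$, we prove upper and lower bounds that match without logarithmic factors at every $\eta>0$. The exponent is
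$$
\kappa=\begin{cases}\sqrt{1-\eta^2/4},&0<\eta\le\sqrt2,\\ 1/\eta,&\eta\ge\sqrt2.\end{cases} \tag{2}
$$
Least squares without pessimism attains this rate.
- We construct an explicit potential function showing that every $\chi^2$-optimal policy gives each event $E$ probability at most $C\,\mathbb P_{\mathrm{ref}}(E)^\kappa$. This exponent is optimal.
- We characterize reverse KL by its statistical rate. The lower bound for all other $f$ holds with two tokens and noiseless rewards.
- We show that strongly convex $f$ still gives some polynomial rate, free of coverage and length.

### 1.2 Key Related Work

**Regularized offline bandits.** Besides the work in Table 1, Ji et al. (2026) settle KL-regularized multi-armed bandits, and Zhao et al. (2026b) prove fast rates for forward KL under single-policy concentrability. Huang et al. (2024) use a $\chi^2$-type penalty to obtain guarantees for the unregularized reward. In all of these the penalty is charged once.

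**Per-step penalties.** Xu et al. (2023) use per-step $\chi^2$ regularization and its closed-form policy. Laidlaw et al. (2025) argue that per-step divergences control reward hacking less well than occupancy divergences. Hao et al. (2026) prove fast offline rates for KL-regularized MDPs.

The closest work is Liu (2026), on KL regularization in discounted MDPs with stochastic transitions. It proves a power-law coverage bound and uses chains to show that a power is necessary. The excess exponent is determined up to a constant factor when regularization is strong. The use of power-law coverage and of chains in this subject is due to that paper. In our model the transitions are deterministic and KL has no such loss. The loss here is caused by the regularizer, and for $\chi^2$ we determine its exponent exactly.

**Characterizations of KL.** Exact identities single out KL, notably the chain rule (Leinster, 2017; Lacker, 2015) and time consistency of the dual risk measure (Kupper and Schachermayer, 2009). Our characterization assumes only a rate of convergence. Our potential argument is an instance of Burkholder's method (Osękowski, 2012), and its conclusion is analogous to reverse Hölder inequalities for exponential martingales (Kazamaki, 1994).

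**Notation.** We write $D_f(\nu\|q)=\mathbb E_q f(\nu/q)$ and $u_+=\max\{u,0\}$. The positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $f$ and $\eta$.

## 2 Token-Level $\chi^2$-Regularized Contextual Bandits

### 2.1 Problem Setup

A context $s$ is drawn from a distribution $\rho$ on a countable set. Then $H$ tokens are drawn in turn from a finite vocabulary. A *node* is a prefix $z_h=(s,a_1,\dots,a_h)$, and the nodes $z_H$ are *leaves*. At each node, only tokens with positive reference probability are available. Shorter responses are padded with forced tokens, which incur no penalty.

The data are $n$ independent leaves drawn from $\rho\times\pi^{\mathrm{ref}}$. Each comes with its reward plus conditionally $1$-sub-Gaussian noise. The reward $r$ belongs to a known class $\mathcal G$ of at most $N$ functions from leaves to $[0,1]$. We assume $N\ge2$ and $n\ge\log_2N$, and write

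$$\xi=\frac{\log N}{n}\le\log 2,\qquad \mathrm{SubOpt}(\pi)=\max_{\pi'}J_r(\pi')-J_r(\pi).$$

Let $\mathrm{Risk}_H(n,N)$ be the largest minimax value of $\mathbb E\,\mathrm{SubOpt}$ among problems of length $H$. The learner knows $\rho$, $\pi^{\mathrm{ref}}$ and $\mathcal G$. By padding, $\mathrm{Risk}_H$ is nondecreasing in $H$.

**Optimal policies.** For a reward $g$ with values in $[0,1]$, define scaled values by $x(z)=\eta g(z)$ at leaves and

$$
x(z)=\max_\nu\big\{\mathbb E_{\nu}[y]-D_f(\nu\|q)\big\},\qquad q=\pi^{\mathrm{ref}}(\cdot|z),\quad y(a)=x(za). \tag{3}
$$

For strictly convex $f$ the maximizers are unique, and they define an optimal policy $\pi_g$ at every node. We write $\mathbb P_g,\mathbb E_g$ for its law and expectation. Conditioning on a node means starting the policy there.

At a node, let $w=\pi_g(\cdot|z)/q$ be the likelihood ratio and $d=\mathbb E_qf(w)$ the penalty. The value $x=x(z)$ lies between $\mathbb E_qy$ and $\max y$. Hence

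$$
0\le x\le\eta,\qquad \mathbb E_q[wy]=x+d,\qquad 0\le d\le\eta. \tag{4}
$$

Along a path, $x_h$ and $d_h$ refer to $z_h$, and $w_h$ is the ratio of token $a_h$. We set $W_h=\prod_{i\le h}w_i$ and $L_h=\sum_{i<h}d_i$.

**The $\chi^2$ case.** In this section $f(t)=(t-1)^2/2$. For $\alpha(t-1)^2/2$, replace $\eta$ by $\eta/\alpha$. The KKT conditions for (3) give

$$
w=(1+y-\lambda)_+,\qquad \mathbb E_qw^2=1+2d,\qquad x=\lambda+d, \tag{5}
$$

where $\lambda$ is the unique solution of $\mathbb E_qw=1$. The last identity follows from (4) and $wy=w(w-1+\lambda)$. Also $\lambda\ge\mathbb E_qy\ge0$.

### 2.2 Algorithm

We use the plug-in method of Zhao et al. (2026a), with backward induction as the planning step.

> **Algorithm 1.**
> 1. Choose $\bar g\in\mathcal G$ minimizing the squared error on the data.
> 2. Solve (3) with reward $\bar g$ and return $\hat\pi=\pi_{\bar g}$.

### 2.3 Theoretical Results

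**Theorem 2.1.** For every $\eta>0$, every length and every reference policy, Algorithm 1 satisfies $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le C\xi^{\kappa}$, with $\kappa$ as in (2).

No algorithm does better, even for responses of polylogarithmic length.

**Theorem 2.2.** For every $\eta>0$, we have $\mathrm{Risk}_H(n,N)\ge c\,\xi^{\kappa}$ whenever $H\ge C\log^2(1/\xi)$. The hard problems have three tokens and noiseless rewards.

**Remark 2.3.** For fixed $H$ the rate is eventually $1/n$. Appendix A.4 also gives
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le22\,\eta H(1+\eta)^{H-1}\xi,$$
which recovers the bandit rate at $H=1$. Theorem 3.2 shows that exponential growth of this constant is unavoidable.

### 2.4 Proof Overview of Theorems 2.1 and 2.2

Under KL, the log-likelihood ratio telescopes to $x_H-x_0\le\eta$. Under $\chi^2$, (5) gives only $\log W_H\le x_H-x_0+L_H$. We therefore need the exact tail exponent of the accumulated penalty $L_H$. Define

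$$
p=\frac1{1-\kappa},\qquad\theta=p-1=\kappa p,\qquad m(x)=\begin{cases}xe^{1-x},&x\le1,\\1,&x\ge1,\end{cases}\qquad\Psi(x)=m(x)(\eta-x).
$$

**Lemma 2.4.** At every non-leaf node, $\mathbb E_q[w\,m(y)]\le m(x)$ and $\mathbb E_q[w\Psi(y)]\le e^{-\theta d}\Psi(x)$.

Thus $e^{\theta L_h}\Psi(x_h)$ is a supermartingale under the optimal policy. This yields a substitute for concentrability.

**Lemma 2.5.** For every reward $g$, node $z$ and set of leaves $E$, we have $\mathbb P_g(E|z)\lesssim\mathbb P_{\mathrm{ref}}(E|z)^\kappa$.

We combine it with a second-order expansion in the reward, in the spirit of the dual argument of Zhao et al. (2026a). Tokens with $w$ near zero need a separate estimate. They contribute to the curvature although the optimal policy rarely selects them.

**Lemma 2.6.** For all rewards $r,g$, we have $J_r(\pi_r)-J_r(\pi_g)\lesssim\big(\mathbb E_{\mathrm{ref}}(r-g)^2\big)^\kappa$.

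For the lower bound, call a single instance of (3) a *step*. It consists of a distribution $q$, child values $y(a)\in[0,\eta]$, and a marked token $a$ with $w(a)>0$. The step leads from its value $x$ to $y(a)$. A *chain* is a sequence of steps, each starting where the previous one ends. Its weights are
$$Q=\prod q(a),\qquad P=\prod q(a)w(a),$$
with products over the marked tokens. A *loop* is a chain that ends at its starting value. Put $S=\lfloor\log_2N\rfloor$.

**Lemma 2.7.** Let $f$ be any strictly convex function that is differentiable at $1$, with $f(1)=0$. Suppose a chain of length $k$ has $Q\le S/(2n)$ and ends at $x\in[\zeta,\eta-\zeta]$, where $\zeta>0$. Then
$$\mathrm{Risk}_{k+1}(n,N)\ge \frac{b(\zeta)}{2\eta}P,\qquad b(\zeta)=\max_{|u|\le1}\Big\{\zeta u-\frac{f(1+u)+f(1-u)}2\Big\}>0.$$

By (5), a token with $y(a)=x$ has ratio $1+d$. The $\chi^2$-optimal policy thus raises the probability of a token that leaves the value unchanged. Repeating such a step gives $P\gtrsim Q^\kappa$ with $Q$ arbitrarily small. This proves Theorem 2.2 and shows that the exponent in Lemma 2.5 is optimal.

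## 3 Token-Level $f$-Divergence-Regularized Contextual Bandits

### 3.1 Problem Setup

We keep the model and the algorithm and allow general $f$.

**Assumption 3.1.** $f$ is twice continuously differentiable on $(0,\infty)$, with $f''>0$, $f(1)=f'(1)=0$ and $f''(1)=1$. The value $f(0)$ is the limit at $0$, possibly infinite.

The conditions on $f'(1)$ and $f''(1)$ are normalizations. Adding a multiple of $t-1$ does not change $D_f$, and scaling $f$ rescales $\eta$. Reverse KL corresponds to $f_{\mathrm{KL}}(t)=t\log t-t+1$.

### 3.2 Main Results

**Theorem 3.2.** Let $f$ satisfy Assumption 3.1 and fix $\eta>0$.

1. If $f=f_{\mathrm{KL}}$ on $[e^{-\eta},e^\eta]$, then Algorithm 1 satisfies $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le22\,\eta e^\eta\xi$ for every $H$.
2. Otherwise there is $\beta=\beta(f,\eta)<1$ such that $\mathrm{Risk}_H(n,N)\ge c\,\xi^\beta$ whenever $H\ge C\log(1/\xi)$. Moreover, for all $N\ge2$ and $H\ge C$,
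$$\sup_n\ \frac{n}{\log N}\,\mathrm{Risk}_H(n,N)\ge c\,e^{cH}.$$

Part 1 is essentially the known KL guarantee, and we include its short proof. The new statement is part 2.

**Remark 3.3.** Part 2 applies at every $\eta$ to $\chi^2$, forward KL, squared Hellinger, Jensen–Shannon, and nontrivial mixtures of these with reverse KL. It applies to every $\alpha$-strongly convex $f$ satisfying Assumption 3.1 once $e^{-\eta}<\alpha$, because $f_{\mathrm{KL}}''(e^\eta)=e^{-\eta}$.

Strong convexity still guarantees learnability without coverage.

**Proposition 3.4.** If Assumption 3.1 holds and $f''\ge\alpha>0$, then Algorithm 1 satisfies $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\lesssim\xi^{\alpha/(2\alpha+4\eta)}$ for every $H$.

### 3.3 Proof Overview of Theorem 3.2

A loop with $P>Q$ can be repeated indefinitely, and Lemma 2.7 then gives a polynomial loss. It remains to show that such a loop exists.

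**Lemma 3.5.** Suppose that every loop of two-token steps based at a point of $(0,\eta)$ has $P\le Q$. Then $f=f_{\mathrm{KL}}$ on $[e^{-\eta},e^\eta]$.

Every smooth $f$ behaves like KL on small steps, so many small steps can close any step into a loop. The hypothesis therefore forces $w\le e^{y-x}$. We apply this at a node with one rare token and one common token. For $F=1+f^*$, where $f^*$ is the convex conjugate, the rare token gives $F'(u)\le e^u$ and the common token gives $F(u)\le F'(u)$. The only solution with $F(0)=1$ is $F(u)=e^u$.

## 4 A Numerical Example

The mechanism can be checked by hand. Take $\chi^2$ with $\eta=2$ and the following node.

| Token | Child value $y$ | Reference $q$ | Ratio $w$ | Optimal policy |
|---|---|---|---|---|
| Stop with reward 0 | $0$ | $3/10$ | $0$ | $0$ |
| Stop with reward 1 | $2$ | $1/6$ | $2$ | $1/3$ |
| Continue | $5/4$ | $8/15$ | $5/4$ | $2/3$ |

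Here $\lambda=1$, $d=1/4$ and $x=5/4$, so continuing is a loop. The optimal policy survives $k$ repetitions with probability $(2/3)^k$, and the reference policy with probability $(8/15)^k$. Lemma 2.7 gives the exponent $\log(2/3)/\log(8/15)\approx0.645$. Loops with smaller $d$ approach $\kappa=1/2$.

## 5 Conclusion and Future Work

The coverage-free fast rate for strongly convex $f$ depends on penalizing the whole response. Under token-level penalties, only reverse KL has such a rate uniformly in the length, and $\chi^2$ has exactly the exponent (2). These are worst-case statements at fixed $\eta$, and we have not optimized the dependence of the constants on $\eta$. The exact exponent for other $f$ and the extension to preference feedback remain open.

## A Missing Proofs from Section 2

### A.1 The Exponent

**Lemma A.1.** For all $x\le1$,
$$p\,x(\eta-x)\le2+\eta-2x. \tag{6}$$
Equality holds at a point $x_*\in(0,1]$ with $x_*<\eta$. Moreover $\theta(\eta-1)\le1$.

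*Proof.* The right side minus the left side is $px^2-(p\eta+2)x+2+\eta$. Its discriminant is $p^2\eta^2-8p+4$.

If $\eta\le\sqrt2$, then $p^2\eta^2=4p^2(1-\kappa^2)=8p-4$. The quadratic is therefore $p(x-x_*)^2$, with $x_*=\eta/2+1-\kappa>0$. We have $x_*\le1$ because $\eta/2\le\kappa$. We have $x_*<\eta$ because $\kappa^2+(\eta/2)^2=1$ implies $\kappa+\eta/2>1$.

If $\eta\ge\sqrt2$, then $p=\eta/(\eta-1)$. The roots are $x_*=1$ and $\eta+1-2/\eta\ge1$, so (6) holds again.

The last claim is (6) at $x=1$. ∎

### A.2 Proof of Lemma 2.4

Note that $m$ is nondecreasing and $0\le m\le1$ on $[0,\eta]$.

**Case $x\ge1$.** The first claim holds because $m(x)=1$. By (4) and $\theta(\eta-x)\le\theta(\eta-1)\le1$,
$$\mathbb E_q[w\Psi(y)]\le\mathbb E_q[w(\eta-y)]=\eta-x-d\le(\eta-x)(1-\theta d)\le e^{-\theta d}\Psi(x).$$

**Case $x<1$.** Here $0\le\lambda\le x<1$, so $w=1+y-\lambda$ without truncation. Hence $\mathbb E_qy=\lambda$ and $\mathrm{Var}_q(y)=2d$. We claim that
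$$w\,m(y)\le y\,e^{1-\lambda}.$$
For $y\le1$ this follows from $w\le e^{y-\lambda}$. For $y\ge1$ it follows from $y+(1-\lambda)\le y(2-\lambda)\le ye^{1-\lambda}$.

Taking expectations gives $\mathbb E_q[w\,m(y)]\le m(\lambda)\le m(x)$. Next, $\lambda=x-d$ and (6) give
$$
\begin{aligned}
\mathbb E_q[y(\eta-y)]&=\lambda(\eta-\lambda)-2d\\
&=x(\eta-x)-d(2+\eta-2x)-d^2\\
&\le x(\eta-x)(1-pd)\le x(\eta-x)e^{-pd}.
\end{aligned}
$$
Therefore $\mathbb E_q[w\Psi(y)]\le e^{1-x+d}\,x(\eta-x)e^{-pd}=e^{-\theta d}\Psi(x)$. ∎

### A.3 Proof of Lemma 2.5

Every subtree is itself a problem of the same form. We may therefore take a single context and let $z$ be the root.

**Remaining penalty.** By (4), $\mathbb E_g[L_H-L_h|z_h]=\mathbb E_g[x_H|z_h]-x_h$. Put $\bar\eta=\max\{\eta,1\}$. On $[0,\eta]$ we have $y\le\bar\eta\,m(y)$, and $m(x_h)$ is a supermartingale by Lemma 2.4. Hence
$$\mathbb E_g[L_H-L_h|z_h]\le\min\{\eta-x_h,\ \bar\eta\,m(x_h)\}\lesssim\Psi(x_h).$$
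For the last inequality, use the first term if $x_h\ge\eta/2$ and the second otherwise.

**Tail of the penalty.** Fix $t\ge0$. Let $\tau$ be the first $h$ with $L_h\ge t$, and let $\tau=\infty$ if there is none. Optional stopping for the nonnegative supermartingale $e^{\theta L_h}\Psi(x_h)$ gives $\mathbb E_g[\Psi(x_\tau);\tau\le H]\le\eta e^{-\theta t}$. Consequently
$$
\mathbb E_g\sum_{h<H}d_h\mathbf 1\{L_h\ge t\}=\mathbb E_g[L_H-L_\tau;\ \tau\le H]\lesssim e^{-\theta t}. \tag{7}
$$
Since $L_\tau\le t+\eta$, Markov's inequality gives $\mathbb P_g(L_H\ge t+\eta+1)\lesssim e^{-\theta t}$. Thus $\mathbb P_g(L_H\ge t)\lesssim e^{-\theta t}$ for all $t\ge0$.

**Likelihood ratio.** Let $K_h=\#\{i\le h:w_i<1/2\}$. If $w_i>0$, then (5) gives $w_i-1=x_i-x_{i-1}+d_{i-1}$. Also $\log w\le w-1-\frac16\mathbf 1\{w<1/2\}$, because $\log2-\frac12>\frac16$. Summing over $i$ yields
$$W_h\le\exp(\eta+L_h-K_h/6), \tag{8}$$
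which also holds trivially when $W_h=0$.

Splitting on whether $L_H<t$, we obtain
$$\mathbb P_g(E)\le e^{\eta+t}\,\mathbb P_{\mathrm{ref}}(E)+Ce^{-\theta t}.$$
For nonempty $E$, choose $t$ with $e^{-pt}=\mathbb P_{\mathrm{ref}}(E)$ and use $\theta=\kappa p$. ∎

### A.4 Proofs of Lemma 2.6, Theorem 2.1 and Remark 2.3

By Jensen's inequality it suffices to prove Lemma 2.6 for one context. Put $\Delta=r-g$ and $R=\mathbb E_{\mathrm{ref}}\Delta^2$. We may assume $R>0$. For $t\in[0,1]$, let $g_t=g+t\Delta$ and $M^t(z)=\mathbb E_{g_t}[\Delta|z]$. Adding the nonnegative quantity $J_g(\pi_g)-J_g(\pi_r)$ gives, for any $f$,
$$J_r(\pi_r)-J_r(\pi_g)\le M^1(z_0)-M^0(z_0). \tag{9}$$

**Step 1: the derivative.** At each node, $x$ and $\lambda$ are monotone in $y$ and commute with adding a constant. They are therefore $1$-Lipschitz in $y$ for the sup norm. It follows that $x,\lambda,w,M$ are Lipschitz in $t$ at all nodes. For almost every $t\in(0,1)$, these finitely many functions are all differentiable. Fix such a $t$, drop the superscript, and denote derivatives by dots.

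Evaluating $\pi_{g_t}$ under the reward $g_{t'}$ shows that $x^{t'}(z)\ge x^t(z)+\eta(t'-t)M^t(z)$. Hence $\dot x(z)=\eta M(z)$.

If $w(a)=0$, then $\dot w(a)=0$, since $w\ge0$. Otherwise $\dot w(a)=\eta M(za)-\dot\lambda$. The constraint $\mathbb E_q\dot w=0$ gives $\dot\lambda=\eta\bar M$, where $\bar M=\mathbb E_q[M(za)\mid w>0]$. Thus, for every real $v$,
$$\mathbb E_q[\dot w\,M(za)]=\eta\,\mathbb E_q\big[\mathbf 1\{w>0\}(M(za)-\bar M)^2\big]\le\eta\,\mathbb E_q(M(za)-v)^2.$$

Differentiate $M(z)=\mathbb E_q[wM(za)]$ and iterate down to the leaves, where $\dot M=0$. Write $M_h=M(z_h)$. For any $v_{h-1}$ determined by $z_{h-1}$, we get
$$\dot M(z_0)\le\eta\,\mathbb E_{\mathrm{ref}}\sum_{h=1}^HW_{h-1}(M_h-v_{h-1})^2. \tag{10}$$
We take $v_{h-1}=M_{h-1}$ and split the sum according to $w_h$.

**Step 2: terms with $w_h\ge1/2$.** Here $W_{h-1}\le2W_h$. The increments of the $\mathbb P_{g_t}$-martingale $M_h$ are orthogonal, so these terms sum in expectation to at most $2\mathbb E_{g_t}\Delta^2$. By Lemma 2.5 and Markov's inequality,
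$$\mathbb E_{g_t}\Delta^2=\int_0^1\mathbb P_{g_t}(\Delta^2>u)\,du\lesssim\int_0^1(R/u)^\kappa du\lesssim R^\kappa.$$

**Step 3: terms with $w_h<1/2$.** Put $R_h=\mathbb E_{\mathrm{ref}}[\Delta^2|z_h]\le1$ and $\gamma=2\kappa/(1+\kappa)$. Then $\kappa<\gamma<\min\{1,2\kappa\}$. Lemma 2.5 at $z_h$ gives
$$|M_h|\lesssim\int_0^1\min\{1,R_h/u^2\}^\kappa du\le\int_0^1(R_h/u^2)^{\gamma/2}du\lesssim R_h^{\gamma/2}.$$
Hence $(M_h-M_{h-1})^2\lesssim(R_{h-1}+R_h)^\gamma$.

For each integer $k\ge0$, define a measure on pairs (leaf, $h$) by
$$\mu_k[F_h]=\mathbb E_{\mathrm{ref}}\sum_{h=1}^HW_{h-1}\mathbf 1\{w_h<1/2,\ k\le L_{h-1}<k+1\}F_h.$$
It remains to bound $\sum_k\mu_k[(R_{h-1}+R_h)^\gamma]$.

Chebyshev's inequality gives $\mathbb P_{\mathrm{ref}}(w_h<1/2\mid z_{h-1})\le8d_{h-1}$. Together with (7), this yields $\mu_k[1]\lesssim e^{-\theta k}$. Using also (8) and the tower property,
$$
\begin{aligned}
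\mu_k[R_{h-1}]&\le8e^{\eta+k+1}\,\mathbb E_{\mathrm{ref}}\Big[\Delta^2\sum_hd_{h-1}\mathbf 1\{k\le L_{h-1}<k+1\}\Big]\lesssim e^kR,\\
\mu_k[R_h]&\le e^{\eta+k+1}\,\mathbb E_{\mathrm{ref}}\Big[\Delta^2\sum_h\mathbf 1\{w_h<1/2\}e^{-K_{h-1}/6}\Big]\lesssim e^kR.
\end{aligned}
$$
Indeed, on every path the first inner sum is at most $1+\eta$, and the second is at most $\sum_{j\ge0}e^{-j/6}$.

Put $u_k=e^{pk}R$. Hölder's inequality and $R_h\le1$ now give
$$\mu_k[(R_{h-1}+R_h)^\gamma]\lesssim e^{-\theta k}\min\{1,u_k^\gamma\}=R^\kappa\min\{u_k^{-\kappa},u_k^{\gamma-\kappa}\}.$$
The sequence $u_k$ is geometric with ratio $e^p$, and $0<\kappa<\gamma$. The sum over $k$ is therefore $O(R^\kappa)$.

We conclude that $\dot M(z_0)\lesssim R^\kappa$ for almost every $t$. Integrating and using (9) proves Lemma 2.6. Theorem 2.1 follows from Lemma 2.6, Lemma C.1 and Jensen's inequality.

For Remark 2.3, take $v_{h-1}=0$ in (10). Since $w\le1+\eta$, we have $W_{h-1}M_h^2\le(1+\eta)^{H-1}R_h$. Hence $\dot M(z_0)\le\eta H(1+\eta)^{H-1}R$, and Lemma C.1 finishes the proof. ∎

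### A.5 Proof of Lemma 2.7

Positivity of $b(\zeta)$ follows from $f(1+u)+f(1-u)=o(u)$.

Take $S$ equally likely contexts and place a copy of the chain under each. An unmarked token $a$ ends the response, with reward $y(a)/\eta$. After the last marked token comes a final node with two tokens, equally likely under $\pi^{\mathrm{ref}}$. In context $s$ their rewards are $(x\pm\sigma_s\zeta)/\eta$. The signs $\sigma\in\{\pm1\}^S$ index a class of $2^S\le N$ rewards, which are observed without noise.

Let $r_0$ be the reward with $\sigma=0$, and let $V_0$ be its optimal objective value in one context. Under $r_0$ the final node has scaled value $x$. By backward induction, $\pi_{r_0}$ reaches this node with probability $P$. Under either sign, following $\pi_{r_0}$ and then acting optimally at the final node earns $V_0+Pb(\zeta)/\eta$.

Now draw $\sigma$ uniformly. The sampled leaves are independent of $\sigma$. With probability at least $1-nQ/S\ge1/2$, none of them passes through the final node of context $s$. On this event the learner's output is independent of $\sigma_s$. Since $J_r$ is affine in $r$, its value in context $s$, averaged over $\sigma_s$, equals its value under $r_0$. This is at most $V_0$.

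The gap in each context is always nonnegative, so its expectation is at least $Pb(\zeta)/(2\eta)$. Averaging over $s$ gives the claim. ∎

### A.6 Proof of Theorem 2.2

Let $\lambda=x_*$ from Lemma A.1. For small $d>0$, put $x=\lambda+d$. Consider three tokens with child values $0,\eta,x$ and respective probabilities
$$q_0=\frac{d(2+\eta-\lambda)}{\eta x},\qquad q_1=\frac{d(2-\lambda)}{\eta(\eta-x)},\qquad q_*=\frac{\lambda(\eta-\lambda)-2d}{x(\eta-x)}.$$
By Lagrange interpolation, these are the unique weights on $\{0,\eta,x\}$ with total mass $1$, mean $\lambda$ and variance $2d$. They are positive for small $d$.

Since $\lambda\le1$, the function $w=1+y-\lambda$ is nonnegative and has mean $1$. By (5) it is the optimal ratio, its penalty is $d$, and the node has value $x$. Marking the third token gives a loop with ratio $1+d$.

Equality in (6) at $\lambda$ gives $q_*=1-pd+O(d^2)$. Therefore
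$$\log\big(q_*(1+d)\big)=-\theta d+O(d^2)=\kappa\log q_*+O(d^2).$$

Set $\ell=\log(2n/S)\ge\log2$, so that $e^{-\ell}\asymp\xi$ and $\ell\asymp\log(1/\xi)$. Choose $d=d_0/\ell$ for a sufficiently small constant $d_0$. Repeat the loop $k=\lceil\ell/\log(1/q_*)\rceil$ times. Then $k\lesssim\ell^2$ and $kd^2\lesssim1$, and
$$q_*e^{-\ell}\le Q\le e^{-\ell},\qquad P\ge Q^\kappa e^{-O(kd^2)}\gtrsim\xi^\kappa.$$
Apply Lemma 2.7 with $\zeta=\frac12\min\{x_*,\eta-x_*\}$, and pad to length $H$. ∎

## B Missing Proofs from Section 3

Let $\omega=(f')^{-1}$, defined on the open interval $I=f'((0,\infty))$, which contains $0$. On $I$ the conjugate is $f^*(u)=u\omega(u)-f(\omega(u))$. It satisfies $f^*(0)=0$ and $(f^*)'=\omega$, and we have $\omega(0)=\omega'(0)=1$.

The KKT conditions are sufficient in (3). Thus, if $y-\lambda$ takes values in $I$ and $\mathbb E_q\,\omega(y-\lambda)=1$, then
$$w=\omega(y-\lambda),\qquad x=\lambda+\mathbb E_qf^*(y-\lambda). \tag{11}$$

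### B.1 Proof of Lemma 3.5

Define
$$\varphi(u)=\log\omega(u)-u,\qquad\psi(u)=1+f^*(u)-\omega(u).$$
Both are $o(|u|)$ as $u\to0$. Define the *excess* of a step from $x$ to $x'$ as $\log w-(x'-x)$, where $w$ is the ratio of the marked token. Around a loop, the excesses sum to $\log(P/Q)$.

For $u,v\in I$ of opposite signs, put
$$\delta=\frac{1-\omega(v)}{\omega(u)-\omega(v)}\in(0,1),\qquad\Lambda=\delta\psi(u)+(1-\delta)\psi(v).$$
Consider a node with child values $\lambda+u,\lambda+v$ and probabilities $\delta,1-\delta$. Since $\delta\omega(u)+(1-\delta)\omega(v)=1$, equation (11) shows that its value is $\lambda+\Lambda$. The excesses of its two tokens are
$$\varphi(u)+\Lambda\qquad\text{and}\qquad\varphi(v)+\Lambda. \tag{12}$$
These do not depend on $\lambda$.

**Step 1: closing a step into a loop.** Take $v=-u$ and mark the first token. The displacement $u-\Lambda$ is continuous in $u\ne0$ and equals $u+o(|u|)$. The excess is $o(|u|)$.

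Let $x\ne x'$ lie in $(0,\eta)$. For large $k$, the intermediate value theorem gives $u=O(1/k)$ with displacement exactly $(x-x')/k$. Then $k$ translates of this step form a chain from $x'$ to $x$. Its child values lie within $O(1/k)$ of the segment between $x'$ and $x$, hence in $[0,\eta]$. Its total excess tends to $0$.

A two-token step with endpoints in $(0,\eta)$ and positive excess would therefore be, or extend to, a loop with $P>Q$. By hypothesis, every such step has excess at most $0$.

**Step 2: two differential inequalities.** Let $u_0$ be the largest number in $(0,\eta]$ with $(-u_0,u_0)\subset I$. Fix $0<|u|<u_0$, and choose $\lambda$ with both $\lambda$ and $\lambda+u$ in $(0,\eta)$. Let $v\to0$ with sign opposite to $u$.

For small $v$, both child values and the node value lie in $(0,\eta)$. Both quantities in (12) are thus nonpositive. The ratio $\delta/|v|$ tends to a positive limit, so
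$$\Lambda=\delta\psi(u)+o(\delta),\qquad\varphi(v)=o(\delta).$$
The first quantity in (12) gives $\varphi(u)\le0$. The second, divided by $\delta$, gives $\psi(u)\le0$. With $F=1+f^*$, these say
$$F(u)\le F'(u)\le e^u\quad\text{on }(-u_0,u_0),\qquad F(0)=1.$$

**Step 3: solving them.** The function $e^{-u}F(u)$ is nondecreasing. Hence $F(u)\ge e^u$ for $u\ge0$ and $F(u)\le e^u$ for $u\le0$. The function $e^u-F(u)$ is also nondecreasing, which gives the two opposite inequalities. Therefore $F(u)=\omega(u)=e^u$ on $(-u_0,u_0)$.

It follows that $f'=\log$ on $(e^{-u_0},e^{u_0})$, and also at the endpoints by continuity. In particular $\pm u_0\in I$. Since $I$ is open, maximality forces $u_0=\eta$. Integrating $f'$ from $1$ proves the lemma. ∎

### B.2 Proof of Theorem 3.2

**Part 1.** Here $\omega(u)=e^u$ and $f^*(u)=e^u-1$ on $[-\eta,\eta]$. Taking $\lambda=\log\mathbb E_qe^y\in[0,\eta]$ in (11) gives $x=\lambda$ and $w=e^{y-x}$. Hence $W_H=e^{\eta g(z_H)-x_0}\le e^\eta$ for every reward $g$. In (9), differentiating this Gibbs law gives
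$$\frac{d}{dt}M^t(z_0)=\eta\,\mathrm{Var}_{g_t}(\Delta)\le\eta e^\eta R.$$
Average over contexts and apply Lemma C.1.

**Part 2.** Lemma 3.5 provides a loop at some $x\in(0,\eta)$ with weights $0<Q_0<P_0\le1$. Put $\beta=\log P_0/\log Q_0<1$. With $\ell=\log(2n/S)$, repeat the loop $\lceil\ell/\log(1/Q_0)\rceil$ times. The resulting chain has length $O(\log(1/\xi))$ and satisfies
$$Q_0e^{-\ell}\le Q\le e^{-\ell},\qquad P=Q^\beta\gtrsim\xi^\beta.$$
Lemma 2.7 gives $\mathrm{Risk}_H\ge c\,\xi^\beta$ whenever $H\ge C_1\log(1/\xi)$, for a constant $C_1$.

For the second claim, take $n=\lfloor e^{H/C_1}\log N\rfloor$. Once $H$ exceeds a constant, we have $n\ge\log_2N$ and $e^{-H/C_1}\le\xi\le2e^{-H/C_1}$. The first claim then gives $\mathrm{Risk}_H/\xi\gtrsim e^{(1-\beta)H/C_1}$. ∎

### B.3 Proof of Proposition 3.4

Strong convexity gives $f(t)\ge\alpha(t-1)^2/2$. Hence $\mathbb E_qw^2\le1+2d/\alpha\le e^{2d/\alpha}$ at every node, and
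$$\mathbb E_{\mathrm{ref}}\big[W_H^2e^{-2L_H/\alpha}\big]\le1.$$
By (4),
$$\mathbb E_q[w(2\eta-y)]=2\eta-x-d\le(2\eta-x)e^{-d/(2\eta)}.$$
Thus $(2\eta-x_h)e^{L_h/(2\eta)}$ is a $\mathbb P_g$-supermartingale, and $\mathbb E_ge^{L_H/(2\eta)}\le2$.

Splitting on whether $L_H\le t$ and using Cauchy–Schwarz,
$$\mathbb P_g(E)\le e^{t/\alpha}\,\mathbb P_{\mathrm{ref}}(E)^{1/2}+2e^{-t/(2\eta)}.$$
Let $\kappa_0=\alpha/(2\alpha+4\eta)<1/2$. Choosing $e^{-t/(2\eta)}=\mathbb P_{\mathrm{ref}}(E)^{\kappa_0}$ gives $\mathbb P_g(E)\le3\,\mathbb P_{\mathrm{ref}}(E)^{\kappa_0}$. By (9),
$$J_r(\pi_r)-J_r(\pi_g)\le\mathbb E_r|\Delta|+\mathbb E_g|\Delta|\le6\int_0^1(R/u^2)^{\kappa_0}du=\frac{6R^{\kappa_0}}{1-2\kappa_0}.$$
Lemma C.1 and Jensen's inequality complete the proof. ∎

## C Auxiliary Lemmas

The following least-squares bound is standard.

**Lemma C.1.** The estimator in Algorithm 1 satisfies $\mathbb E\big[\mathbb E_{\mathrm{ref}}(\bar g-r)^2\big]\le22\,\xi$.

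*Proof.* Fix $g\in\mathcal G$ and put $D=g-r$. A sample with noise $\varepsilon$ has excess squared loss $D^2-2\varepsilon D$. Sub-Gaussianity and $|D|\le1$ give
$$\mathbb E\,e^{-(D^2-2\varepsilon D)/4}\le\mathbb E_{\mathrm{ref}}\,e^{-D^2/8}\le1-\tfrac19\mathbb E_{\mathrm{ref}}D^2.$$
The function $g$ is selected only if its total excess loss is nonpositive. By Markov's inequality, this has probability at most $\exp(-n\mathbb E_{\mathrm{ref}}D^2/9)$. A union bound gives
$$\mathbb P\big(\mathbb E_{\mathrm{ref}}(\bar g-r)^2>t\big)\le\min\{1,Ne^{-nt/9}\}.$$
Integrating over $t$ yields $9(1+\log N)/n\le22\,\xi$. ∎
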